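# CONSISTENCY OF KERNEL CLASSIFICATION WITHOUT BOUNDED INPUTS: AN EXACT CRITERION FOR EACH REGULARIZATION SEQUENCE

Claude

*Autonomous unpublished manuscript*

Zhang proved that regularized convex risk minimization with the kernel $h(1+x^Tx')$ reaches the Bayes error when the input is bounded and $h$ is a nonpolynomial entire function with nonnegative Taylor coefficients. We determine exactly when the boundedness assumption can be removed. For every such $h$ and every regularization sequence with $\lambda_n\to0$ and $n\lambda_n\to\infty$, the method is consistent for all distributions if and only if a simple scan of the Taylor coefficients accepts at least a constant multiple of $n$ of them, whatever its starting radius. The criterion does not depend on the dimension or on the calibrated convex loss, and it yields almost sure convergence without moment conditions. Every such sequence works for $h(t)=e^t$, and none works for $h(t)=\cosh\sqrt t$. For other kernels the answer depends on the sequence. In particular, the method can be consistent for all distributions even though its function class cannot approach the optimal convex risk.

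*Key words and phrases.* Classification, consistency, kernel methods, unbounded inputs, Müntz polynomials.

## 1. Motivation

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ be independent observations from a distribution $D$ on $\mathbb R^d\times\{\pm1\}$. A function $f$ predicts the label $1$ where $f\ge0$ and $-1$ elsewhere. We write $L(f)$ for its error probability and $L^*$ for the Bayes error.

Throughout, $\phi:\mathbb R\to[0,\infty)$ is convex and differentiable at $0$, with $\phi'(0)<0$. This includes the least squares, modified least squares, modified Huber, SVM, exponential and logistic losses. Put
$$Q(f)=\mathbf E\,\phi(Yf(X)),\qquad Q_n(f)=\frac1n\sum_{i=1}^n\phi(Y_if(X_i)).$$
Let $Q^*$ be the infimum of $Q$ over all measurable functions, and let $\Delta Q=Q-Q^*$.

Let $h$ be a nonpolynomial entire function with nonnegative Taylor coefficients, and consider the kernel
$$K(x,x')=h(1+x^Tx')=\sum_{k\ge0}b_k(x^Tx')^k,\qquad b_k=\frac{h^{(k)}(1)}{k!}>0,$$
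with reproducing kernel Hilbert space $H$. We study the estimator
$$\hat f_n=\arg\min_{f\in H}\Big[Q_n(f)+\frac{\lambda_n}2\|f\|^2\Big],\qquad\lambda_n\to0,\quad n\lambda_n\to\infty.\tag{1}$$

Zhang's consistency theorem ([15], Theorem 4.4) shows that $\mathbf E\,\Delta Q(\hat f_n)\to0$, and hence $L(\hat f_n)\to L^*$ in probability, provided that $X$ is bounded. It covers the six losses above, with the stronger condition $\lambda_n\log^2n\to\infty$ for the exponential loss. The comparison inequality used in its proof was put in optimal form by Bartlett, Jordan and McAuliffe [1]. Our concern is the restriction on the distribution.

Steinwart [11] treated general universal kernels on compact spaces, and Christmann and Steinwart [6] extended Taylor kernels to more general compact spaces. On noncompact spaces, consistency is known for bounded kernels whose function class approximates the optimal risk [12, 13]. The recent framework of Schölpple, Liu and Steinwart [10] likewise states its approximation assumption for spaces of bounded functions. These results do not cover $K$, which is unbounded on $\mathbb R^d$. Notions of universality for unbounded kernels are studied in [7]. In another direction, Bun and Steinke [5] showed that polynomials can fail to approximate the sign function under heavy tails.

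The usual proof of consistency begins by establishing $\inf_HQ=Q^*$. We will see that this equality is not necessary, so a density theorem for $H$ cannot settle the question. The reason is that a function competing in (1) only has to be controlled at $n$ points. It can use low powers to fit the bulk of the data and high powers to vanish at the distant observations. What matters is how many powers the penalty makes available.

The goal of this paper is to turn that observation into a necessary and sufficient condition. Section 2 states the condition, and Section 3 evaluates it for three kinds of kernel. Sections 4 and 5 prove sufficiency and necessity.

Several tools are classical. Truncation of predictors was used in [2, 14]. The product in Lemma 4.1 and its estimates are due to Fuchs [8], and its use in constructing bounded gap series goes back to Macintyre [9]. The polynomial that starts the proof of Lemma 4.3 is a variant of a Müntz–Legendre polynomial [3]. The device of moving interpolation nodes in Lemma 5.1 follows Borwein and Erdélyi [4].

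## 2. The consistency criterion

For a set $S$ of positive integers, define
$$r_S(x)=\exp\Big(\sum_{j\in S,\ j\le x}\frac2j\Big).$$
A *parity class* $\mathcal P$ is either $\{1,3,5,\ldots\}$ or $\{2,4,6,\ldots\}$.

**DEFINITION 2.1.** Given $\lambda,\varepsilon>0$, construct $S=S_{\mathcal P}(\lambda,\varepsilon)$ by examining the integers $k\in\mathcal P$ in increasing order and accepting $k$ into $S$ if and only if
$$b_k\big(\varepsilon\,r_S(k-1)\big)^{2k}\ge\lambda.\tag{2}$$
Let $N(\lambda,\varepsilon)\le\infty$ be the smaller of the cardinalities obtained for the two parity classes.

Thus we start with the radius $\varepsilon$. A power is accepted if a multiple of it with norm $\lambda^{-1/2}$ reaches the value $1$ within the current radius. Accepting $k$ multiplies the radius by $e^{2/k}$. By induction, the accepted set grows when $\varepsilon$ increases or $\lambda$ decreases. For fixed $\varepsilon$, each $k\in\mathcal P$ is accepted once $\lambda$ is small enough.

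**THEOREM 2.1.** *For the estimator* (1), *the following are equivalent:*

(a) $\liminf_{n\to\infty}N(\lambda_n,\varepsilon)/n>0$ *for every* $\varepsilon>0$.

(b) $L(\hat f_n)\to L^*$ *almost surely for every distribution on* $\mathbb R^d\times\{\pm1\}$.

(c) $L(\hat f_n)\to L^*$ *in probability for every distribution on* $\mathbb R^d\times\{\pm1\}$.

We first dispose of the estimation error. Let $J_n$ be the minimum value in (1). Comparison with $f=0$ gives
$$Q_n(\hat f_n)\le J_n\le\phi(0),\qquad\|\hat f_n\|^2\le2\phi(0)/\lambda_n.\tag{3}$$
Let $[f]_T$ be the truncation of $f$ to $[-T,T]$, and put $\kappa_T=\phi(T)-\inf_{v\ge T}\phi(v)$. Since $\phi$ is nonnegative and eventually monotone, $\kappa_T\to0$. Since $\phi$ decreases on $(-\infty,0]$,
$$\phi([v]_T)\le\phi(v)+\kappa_T.\tag{4}$$

**LEMMA 2.1.** *If $\limsup J_n\le Q^*$ almost surely, then $\limsup\Delta Q([\hat f_n]_T)\le\kappa_T$ almost surely for each $T>0$, and $L(\hat f_n)\to L^*$ almost surely. The hypothesis holds, in particular, if $\inf_HQ=Q^*$.*

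**PROOF.** Fix $T$ and $r$. Let $Z_n$ be the largest absolute difference between the sample mean and the expectation of $\phi([Yf(X)]_T)\mathbf 1(|X|\le r)$, over $\|f\|^2\le2\phi(0)/\lambda_n$. The truncated loss is bounded and Lipschitz, and $K(x,x)\le h(1+r^2)$ for $|x|\le r$. Symmetrization and contraction give $\mathbf EZ_n=O((n\lambda_n)^{-1/2})$. The bounded differences inequality and the Borel–Cantelli lemma then give $Z_n\to0$ almost surely. By (3) and (4),
$$Q([\hat f_n]_T)\le J_n+\kappa_T+Z_n+\mathbf P(|X|>r)\max_{[-T,T]}\phi.$$
Let $n\to\infty$ and then $r\to\infty$ to obtain the first assertion.

Under our assumptions on $\phi$, for each $\delta>0$ there is $\delta'>0$ such that $\Delta Q(f)<\delta'$ implies $L(f)-L^*<\delta$ ([1], Theorems 1 and 2). Truncation does not change $L$, so the second assertion follows by taking $T$ large. Finally, the law of large numbers gives $\limsup J_n\le Q(g)$ for each fixed $g\in H$. □

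We also need a description of $H$ along a line. Let $H_1$ be the space for $d=1$. It consists of the entire functions $u(t)=\sum c_kt^k$ with real coefficients and
$$\|u\|^2=\sum_kc_k^2/b_k<\infty.\tag{5}$$
For a unit vector $\mathbf e$, the map $u\mapsto u(\mathbf e^T\cdot)$ is an isometry from $H_1$ into $H$, as one checks on kernel functions. Its adjoint sends $f$ to the restriction $t\mapsto f(t\mathbf e)$, whose norm is therefore at most $\|f\|$.

## 3. Examples of the criterion

We use the elementary fact that $r_{\mathcal P}(k-1)/k$ lies between two positive constants.

### 3.1. Large coefficients

Suppose that $k^2b_k^{1/k}\to\infty$. For each $\varepsilon$, the numbers $b_k(\varepsilon r_{\mathcal P}(k-1))^{2k}$ are then bounded away from zero. For small $\lambda$ every index is accepted, and $N(\lambda,\varepsilon)=\infty$.

Hence every sequence in (1) is consistent for all distributions. This applies to $h(t)=\sum_kt^k/(k!)^\alpha$ with $0<\alpha<2$, and in particular to $e^t$.

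### 3.2. Small coefficients

Suppose that $\log h(t)=O(\sqrt t)$ as $t\to\infty$. Then $b_k\le h(1+k^2)k^{-2k}\le(A/k)^{2k}$ for some $A$. For small $\varepsilon$, the left side of (2) is at most $e^{-k}$, so $N(\lambda_n,\varepsilon)=O(\log n)$.

Hence no sequence in (1) is consistent for all distributions. This applies to $\cosh\sqrt t$ and to $\sum_kt^k/(k!)^\alpha$ with $\alpha\ge2$.

### 3.3. Lacunary coefficients

Put $j_1=2$, $j_{m+1}=2^{j_m^2}$, $a_m=\exp(-2^mj_m)$ and $h(t)=\sum_ma_mt^{j_m}$.

**COROLLARY 3.1.** *For this $h$, each sequence $\lambda_n=n^{-\alpha}$, $0<\alpha<1$, is almost surely consistent for all distributions. Some other sequences in* (1) *are not consistent for all distributions. Moreover, there is a distribution for which $\inf_HQ>Q^*$.*

**PROOF.** We have $b_k=\sum_ma_m\binom{j_m}k$. Thus $b_k\ge a_m$ for $k\le j_m$, and $b_k\le\sqrt{a_m}$ for $k>j_{m-1}$ when $m$ is large.

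Fix $\varepsilon\le1$. For small $\lambda$, let $m$ be the largest integer with $\lambda\le a_m\varepsilon^{2j_m}$. All $k\in\mathcal P$ up to $j_m$ are accepted, so $\varepsilon r_S(j_m)\ge\exp(2^{m+2})$ when $m$ is large. It follows that all $k\in\mathcal P\cap[j_{m+2}/2,j_{m+2}]$ are accepted too. Therefore $N(\lambda,\varepsilon)\ge2^{j_{m+1}^2}/4$, whereas $\log(1/\lambda)=o(j_{m+1}^2)$ by the maximality of $m$. So $N(\lambda,\varepsilon)$ grows faster than any power of $1/\lambda$, and Theorem 2.1 gives the first assertion.

Now fix $\lambda$, take $\varepsilon=1$ and put $y_m=\log r_S(j_m)$. For large $m$, any accepted $k\in(j_{m-1},j_m]$ satisfies $\lambda\le\sqrt{a_m}\,e^{2ky_m}$, and hence
$$ky_m\ge2^{m-3}j_m.$$
Summing $2/k$ over these indices gives $y_m-y_{m-1}\le2^{4-m}y_m$, so $(y_m)$ is bounded. The displayed inequality is then impossible for large $m$. Thus $N(\lambda,1)<\infty$ for every $\lambda$.

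If $\lambda_n$ decreases slowly enough, condition (a) fails, and the estimator is inconsistent for some $D$. By Lemma 2.1, $\inf_HQ>Q^*$ for this $D$. □

For that distribution and $\lambda_n=n^{-1/2}$, the classification error tends to $L^*$ while $\Delta Q(\hat f_n)$ stays away from zero. So the truncation in Lemma 2.1 cannot be omitted.

## 4. Approximation on the sample and consistency

In Lemmas 4.1–4.3 and 5.1, the letters $C$ and $c$ denote positive absolute constants that may change from line to line.

### 4.1. Polynomials with prescribed exponents

For a finite set $\Lambda$ of positive integers, let $V_\Lambda$ be the real span of $\{t^k:k\in\Lambda\}$, and put
$$R_\Lambda=r_\Lambda(\infty),\qquad G_\Lambda(z)=R_\Lambda^z\prod_{j\in\Lambda}\frac{j-z}{j+z}.$$
Note that $|G_\Lambda|=1$ on the imaginary axis and $G_\Lambda(z)G_\Lambda(-z)=1$. If $q=|\Lambda|\ge1$, comparison with the harmonic series gives, for integers $k\ge1$,
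$$r_\Lambda(k)\le e^2k^2,\qquad R_\Lambda\le e^2q^2,\qquad R_\Lambda/r_\Lambda(k)\le(1+q/k)^2.\tag{6}$$

We will often use Descartes' rule: a nonzero element of $V_\Lambda$ has at most $q-1$ positive zeros, counted with multiplicity. If it has that many, its $q$ coefficients are nonzero and alternate in sign.

Finally, suppose that sets $\Lambda_n$ eventually contain each element of a fixed set whose reciprocals have infinite sum. Then
$$\limsup_n\sum_{k\ge1}\big(\rho/r_{\Lambda_n}(k)\big)^k<\infty\quad\text{for every }\rho>0,\tag{7}$$
because $r_{\Lambda_n}(k_0)\ge2\rho$ for some $k_0$ and all large $n$.

**LEMMA 4.1.** *Let $x=\operatorname{Re}z\ge0$. Then $|G_\Lambda(z)|\le(Cr_\Lambda(|z|))^x$. If $|z-j|\ge1/2$ for all $j\in\Lambda$, then also $|G_\Lambda(z)|\ge(c\,r_\Lambda(|z|))^x$.*

**PROOF.** Put $r=|z|$. We have $\log|G_\Lambda(z)|=\sum_{j\in\Lambda}(2x/j-\beta_j)$, where
$$\beta_j=\log\Big|\frac{j+z}{j-z}\Big|=\frac12\log\Big(1+\frac{4jx}{|j-z|^2}\Big)\ge0.$$
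For $j>2r$, expand the logarithm in powers of $z/j$ and use $|\operatorname{Re}z^m|\le mxr^{m-1}$ for odd $m$. This gives $|2x/j-\beta_j|\le Cxr^2/j^3$, and these terms sum to $O(x)$. Since $\sum_{r<j\le2r}1/j\le2$,
$$\log|G_\Lambda(z)|=x\log r_\Lambda(r)+O(x)-\sum_{j\in\Lambda,\ j\le2r}\beta_j.$$
The upper bound follows.

For the lower bound we show that the last sum is $O(x)$. If $x\le r/2$, then $|j-z|^2\ge3r^2/4$, so each of its at most $2r$ terms is at most $Cx/r$. If $x>r/2$, note that the $i$th smallest distance $|j-z|$ is at least $i/4$, and that $|j+z|\le3r$. A sum of $p$ terms is therefore at most $\log((12r)^p/p!)\le12r\le24x$. □

**LEMMA 4.2.** *If $g=\sum c_kt^k\in V_\Lambda$ and $|g(t)|\le1+t^2$ on $[0,R_\Lambda]$, then $|c_m|\le(C/r_\Lambda(m))^m$ for all $m\in\Lambda$.*

**PROOF.** Put $\Theta(z)=G_{\Lambda\setminus\{m\}}(z)(1+z)^{-8}$ and
$$\psi(t)=\frac1{2\pi i}\int_{\operatorname{Re}z=x}\Theta(z)t^{-z}\,dz,$$
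which does not depend on $x\ge-1/2$. Lemma 4.1, (6) and the identity $G(z)G(-z)=1$ give $|\Theta(z)|\le C|1+z|^{-2}$ on the lines $x=-1/2$ and $x=3$. Hence $|\psi(t)|\le C\min(t^{1/2},t^{-3})$. Letting $x\to\infty$ shows that $\psi(t)=0$ for $t>R_\Lambda$.

By Mellin inversion, $\int t^k\psi(t)\,dt/t=\Theta(k)$. Therefore
$$|c_m\Theta(m)|=\Big|\int_0^{R_\Lambda}g(t)\psi(t)\frac{dt}t\Big|\le C.$$
Lemma 4.1 gives $|\Theta(m)|\ge(c\,r_\Lambda(m))^m$. □

The next lemma removes the distant observations.

**LEMMA 4.3.** *Let $k_1<k_2$ be the two smallest elements of $\mathcal P$. Let $S=\{k_1<k_2<\cdots<k_{2m}\}\subset\mathcal P$, $m\ge3$, and put $R=R_{\{k_3,\ldots,k_m\}}$. For any set $Z\subset(R,\infty)$ of at most $m$ points, there is $u=\sum c_kt^k\in V_S$ that vanishes on $Z$ and satisfies*
$$c_{k_1}=1,\qquad\max_{[0,R]}|u|+\int_0^Ru^2\frac{dt}t\le C,\qquad|c_k|\le(C/r_S(k))^k.\tag{8}$$

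**PROOF.** Put $\Lambda=\{k_3,\ldots,k_m\}$ and
$$\Theta(z)=\frac1{(k_1-z)(k_2-z)G_\Lambda(z)},\qquad\psi(t)=\frac1{2\pi}\int_{\mathbb R}\Theta(iy)t^{iy}\,dy.$$
Since $|\Theta(iy)|\le(1+y^2)^{-1}$, the function $\psi$ is continuous, and its uniform and $L^2(dt/t)$ norms are at most $C$.

The function $R^z\Theta(z)$ is rational and is $O(|z|^{-2})$ at infinity. Closing the contour to the left shows that $\psi=0$ on $[R,\infty)$. Closing it to the right shows that $\psi$ agrees on $(0,R]$ with a polynomial $p\in V_{\{k_1,\ldots,k_m\}}$. The coefficient of $t^{k_1}$ in $p$ is $1/(2G_\Lambda(k_1))$, which is at least $c$ by Lemma 4.1.

Mellin inversion gives $\int_0^Rp(t)t^j\,dt/t=\Theta(-j)=0$ for $j\in\Lambda$. Thus $p$ has at least $m-2$ sign changes in $(0,R)$. Otherwise some nonzero element of $V_\Lambda$ would have exactly the same sign changes, contradicting orthogonality. Together with $p(R)=0$, this gives $m-1$ distinct positive zeros. Normalize $p$ so that its lowest coefficient is $1$.

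We now insert zeros one at a time. Suppose that $v\in V_{\{k_1,\ldots,k_l\}}$ has lowest coefficient $1$ and $l-1$ distinct positive zeros, all smaller than $\xi$. Choose a nonzero $g\in V_{\{k_2,\ldots,k_{l+1}\}}$ with the same zeros. By Descartes' rule these zeros are simple and are the only positive zeros of $v$ and $g$. Hence $\omega=g/v$ extends to a continuous function without zeros on $(0,\infty)$, and $\omega(0+)=0$.

The function $\omega$ is one-to-one, since for any real $\alpha$ the nonzero polynomial $g-\alpha v$ has at most $l$ positive zeros, counted with multiplicity. It is therefore monotone. Consequently
$$\tilde v=v-g/\omega(\xi)=v\cdot\big(1-\omega/\omega(\xi)\big)$$
has lowest coefficient $1$, has the additional zero $\xi$, and satisfies $|\tilde v|\le|v|$ on $[0,\xi]$.

Start with $p$ and insert the points of $Z$ in increasing order. The resulting $u$ has the first two properties in (8). The $m$ largest elements of $S$ exceed $m$, so $R_S\le e^5R$. Lemma 4.2, applied to a constant multiple of $u(e^{-5}t)$, gives the third. □

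### 4.2. Approximation by ridge functions

Put $\Phi(v)=\phi(v)+\phi(-v)$. This function is even, is nondecreasing on $[0,\infty)$, and satisfies $\Phi(v)\ge|\phi'(0)||v|$.

**LEMMA 4.4.** *Let $F_+$ be even and $F_-$ odd. Assume that both are nonzero entire functions, real and bounded on $\mathbb R$, with $F_\pm(0)=0$ and $\int_0^\infty F_\pm^2\,dt/t<\infty$. Let $\mathcal G$ be the span of $1$ and the functions $F_\pm(w^Tx)$, $w\in\mathbb Q^d$. Then $\inf_{\mathcal G}Q=Q^*$ for every $D$.*

**PROOF.** By bounded convergence we may allow all $w\in\mathbb R^d$. Choose a continuous nondecreasing $W\ge1$ that tends to infinity so slowly that $\mathbf E\,\Phi(W(|X|))<\infty$. Consider the space of continuous functions on $\mathbb R$ that are $o(W(|t|))$, with norm $\sup_t|g(t)|/W(|t|)$. We claim that $1$ and the functions $F_\pm(at)$, $a>0$, span a dense subspace.

An annihilating functional is given by a finite signed measure $\nu$. Define $\nu_\pm(B)=\nu(B)\pm\nu(-B)$ for $B\subset(0,\infty)$. Then $\int F_\pm(at)\,d\nu_\pm(t)=0$ for all $a>0$. In the variable $s=\log t$, this says that the convolution of $F_\pm(e^s)\in L^2$ with a finite measure vanishes.

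Since $e^{-s/2}F_\pm(e^s)$ is also in $L^2$, the Fourier transform of $F_\pm(e^s)$ is the boundary function of a nonzero member of the Hardy space $H^2$ of a strip. It is thus nonzero almost everywhere, and so $\nu_\pm=0$. Since $\nu$ also annihilates constants, $\nu=0$. This proves the claim.

By (4), bounded measurable functions approach $Q^*$. Each of them is a limit in probability of uniformly bounded trigonometric polynomials, by Lusin's theorem and periodic approximation on large cubes. It therefore suffices to approach $Q(p)$ for a trigonometric polynomial $p$.

Such a $p$ is a finite sum of bounded continuous ridge functions. For each $\delta\in(0,1/2]$, the claim provides $g\in\mathcal G$ with $|g(x)-p(x)|\le\delta W(|x|)$. Then
$$\phi(Yg(X))\le\Phi(2\|p\|_\infty)+\Phi(W(|X|)),$$
and dominated convergence gives $Q(g)\to Q(p)$ as $\delta\to0$. □

### 4.3. Sufficiency of the criterion

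**PROOF THAT (a) IMPLIES (b).** The empirical distributions converge weakly to $D$ almost surely. Fix an outcome where they do. By Lemma 2.1, it suffices to show that $\limsup J_n\le Q^*$ for this outcome.

Enumerate $\mathbb Q^d$ as $w_1,w_2,\ldots$. Fix an integer $l$ and a parity class. By (a), there is $\gamma>0$ such that $S_{\mathcal P}(\lambda_n,1/l)$ has at least $2m$ elements for large $n$, where $m=\lfloor\gamma n\rfloor$. Let $S$ consist of the first $2m$. Each element of $\mathcal P$ is eventually among the first $m$, so the radius $R$ in Lemma 4.3 tends to infinity.

By tightness, only $o(n)$ of the numbers $|w_j^TX_i|$, $j\le l$, $i\le n$, exceed $R$. For large $n$ we may take these numbers as $Z$. The resulting polynomial $u$ is even or odd, so
$$|u(w_j^TX_i)|\le C\qquad(j\le l,\ i\le n).\tag{9}$$
By (2), (5) and (8), for every $w\in\mathbb R^d$,
$$\lambda_n\|u(w^T\cdot)\|^2=\sum_{k\in S}\frac{\lambda_nc_k^2|w|^{2k}}{b_k}\le\sum_{k\ge1}(C|w|/l)^{2k}.\tag{10}$$

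Now let $l=l(n)\to\infty$ so slowly that this construction is available for both parity classes, with $R\ge l$ and $S\supset\mathcal P\cap[1,l]$. Call the two polynomials $u_{n,+}$ and $u_{n,-}$.

Take a subsequence along which $J_n$ tends to its upper limit. By (7), (8) and Montel's theorem, we may assume that $u_{n,\pm}\to F_\pm$ locally uniformly in $\mathbb C$ along it. By (8), the limits satisfy the hypotheses of Lemma 4.4.

Given $g\in\mathcal G$, replace $F_\pm$ by $u_{n,\pm}$ in its expansion to obtain $g_n\in H$. By (10), $\lambda_n\|g_n\|^2\to0$. By (9), the values $g_n(X_i)$, $i\le n$, are bounded uniformly for large $n$. Also $g_n\to g$ uniformly on compact sets, and $g$ is bounded and continuous. Weak convergence and tightness therefore give $Q_n(g_n)\to Q(g)$ along the subsequence. Hence $\limsup J_n\le Q(g)$, and Lemma 4.4 completes the proof. □

## 5. Inconsistency when the criterion fails

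Since (b) implies (c), it remains to construct a distribution for which (c) fails whenever (a) does. We will use noisy labels at distant points to restrict the oscillation of $\hat f_n$ near the origin.

### 5.1. A sampling inequality

The sampling nodes must be allowed to move, since some of the intended points will be missing from the data.

**LEMMA 5.1.** *There are absolute constants $c_0\in(0,1]$ and $C_1\ge1$ with the following property. Let $|\Lambda|=q\ge1$ and $\tau=\log(R_\Lambda/c_0)$. There are numbers $0\le s_1<\cdots<s_q\le\tau$ such that:*

(i) *For $s\ge0$, the number of $s_i\le s$ is at most each of*
$$1+\log_2^+\sum_{k\in\Lambda}\big(Ce^s/r_\Lambda(k)\big)^k\qquad\text{and}\qquad Cq\,e^{(s-\tau)/2}.$$

(ii) *Let $0\le\delta_1\le\cdots\le\delta_q\le1$ and $x_i=e^{s_i+\delta_i}$. Suppose that $v(t)=\sum_{k\ge1}d_kt^k$ is entire, that $|v(x_i)|\le x_i^2$ for all $i$, and that $|d_k|\le(C_1r_\Lambda(k))^{-k}$ for $k\notin\Lambda$. Then $|d_m|\le(C/r_\Lambda(m))^m$ for all $m\ge1$.*

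**PROOF.** Write $R=R_\Lambda$. The functions $t^k/(1+t^2)$, $k\in\Lambda$, form a Chebyshev system on $[\zeta,R]$ for $0<\zeta<R$. They vanish at $0$, so for small $\zeta$ every combination attains its maximum modulus over $[0,R]$ in $[\zeta,R]$. The alternation theorem gives $U\in V_\Lambda$ and $0<t_1<\cdots<t_q\le R$ with
$$|U(t)|\le1+t^2\ \text{ on }[0,R],\qquad U(t_i)=(-1)^i(1+t_i^2).$$
By Lemma 4.2, $|U(z)|\le\sum_{k\in\Lambda}(C|z|/r_\Lambda(k))^k$. Since $|U(t_1)|\ge1$, this forces $t_1\ge c_0$ for an absolute constant $c_0\in(0,1]$. Put $s_i=\log(t_i/c_0)$.

If $p\ge1$ of the $s_i$ are at most $s$, then $U$ has at least $p-1$ zeros within distance $e^s$ of $t_1$. Jensen's formula on the disc of radius $2e^s$ about $t_1$ gives the first bound in (i).

For the second, put $y=Ce^s/R$, with the constant from the first bound. If $y\le1/4$, then (6) gives
$$\big(Ce^s/r_\Lambda(k)\big)^k\le\big(\sqrt y+q\sqrt y/k\big)^{2k}\le4^{-k}e^{4q\sqrt y}.$$
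Thus $p\le1+Cq\sqrt y$, and $q\sqrt y\ge c$ by (6). If $y>1/4$, then $p\le q\le2q\sqrt y$. This proves (i).

For (ii), it suffices to consider $m\in\Lambda$. Let $\ell_i\in V_\Lambda$ equal $1$ at $t_i$ and $0$ at the other nodes, and let $\alpha_i$ be its coefficient of $t^m$. If $m$ is the $p$th element of $\Lambda$, Descartes' rule shows that $\alpha_i$ has sign $(-1)^{i+p}$. Expanding $U$ in this basis and applying Lemma 4.2, we obtain
$$\sum_i|\alpha_i|(1+t_i^2)\le(C/r_\Lambda(m))^m.\tag{11}$$

Suppose that a node $t_j$, $j\ne i$, is moved away from $t_i$ without changing the order of the nodes. The new basis polynomial satisfies $\tilde\ell_i-\ell_i=\tilde\ell_i(t_j)\ell_j$, where $t_j$ is the old position, and $\tilde\ell_i(t_j)$ has sign $(-1)^{i-j-1}$. The change in $\alpha_i$ therefore has the sign opposite to that of $\alpha_i$. Since $\alpha_i$ keeps its sign, its modulus decreases. The modulus also does not increase when all nodes are multiplied by a common factor of at least $1$.

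The ratios $x_j/t_j$ are nondecreasing in $j$ and lie in $[1,e/c_0]$. For each fixed $i$, we can thus pass from $(t_j)$ to $(x_j)$ by multiplying all nodes by $x_i/t_i$ and then moving the other nodes away from $x_i$, outermost first. By (11), the coefficients $\alpha_i'$ for the nodes $(x_j)$ satisfy
$$\sum_i|\alpha_i'|\le\sum_i|\alpha_i'|x_i^2\le B:=(C/r_\Lambda(m))^m.$$

The function $\Theta(z)=\sum_i\alpha_i'x_i^z$ equals $1$ at $m$ and vanishes on $\Lambda\setminus\{m\}$. Moreover, $\Theta(z)(eR/c_0)^{-z}$ is bounded by $B$ in the right half-plane. Dividing by the Blaschke factors of these zeros and applying the maximum principle and Lemma 4.1, we get
$$|\Theta(k)|\le B(e^3/c_0)^k|G_{\Lambda\setminus\{m\}}(k)|\le B\big(C_1r_\Lambda(k)/2\big)^k$$
for a suitable absolute constant $C_1$. Finally,
$$\sum_i\alpha_i'v(x_i)=d_m+\sum_{k\notin\Lambda}d_k\Theta(k),$$
so $|d_m|\le2B$. □

### 5.2. Necessity of the criterion

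**PROOF THAT (c) IMPLIES (a).** Suppose that (a) fails. There are $\varepsilon>0$, a parity class $\mathcal P$ and a subsequence along which $S_n=S_{\mathcal P}(\lambda_n,\varepsilon)$ has $o(n)$ elements. From now on $n$ belongs to this subsequence, and constants may depend on everything except $n$ and running indices. Put
$$\Lambda_n=\{1\}\cup(S_n+1),\qquad q_n=|\Lambda_n|,\qquad\gamma_n=\sqrt{q_n/n},\qquad a=\frac{\varepsilon}{2e^2C_1}.$$
Then $\gamma_n\to0$, and the sets $\Lambda_n$ satisfy (7). Let $\tau_n$ and $s_{n,i}$ be given by Lemma 5.1.

*The grids.* For integers $l\ge0$, let $\nu_{n,l}$ be the number of $s_{n,i}<l+1$. By Lemma 5.1(i) and (7), $\nu_l=\sup_n\nu_{n,l}$ is finite. Put $M_l=2^{l+3}(\nu_l+1)$, and choose integers $l_n\to\infty$ such that $\sum_{l<l_n}e^lM_l=o(n)$. For $0\le l\le\tau_n+1$, define
$$M_{n,l}=\begin{cases}M_l,&l<l_n,\\ \lceil Aq_ne^{(l-\tau_n)/4}\rceil,&l\ge l_n.\end{cases}$$
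By the second bound in Lemma 5.1(i), a sufficiently large constant $A$ ensures that
$$\sum_l\nu_{n,l}/M_{n,l}\le1/2.\tag{12}$$
By (6), $q_ne^{-\tau_n/4}$ is bounded away from zero. Hence $M_{n,l}\le Cq_ne^{(l-\tau_n)/4}$ for $l\ge l_n$.

The $n$th grid divides each of these intervals $[l,l+1)$ into $M_{n,l}$ equal half-open cells. The *site* of a cell with left endpoint $s$ is $e^s$.

*The distribution.* Form a measure on $(0,\infty)$ by adding the following masses:

- Give mass $2^{-i}$ to the point $2^{-i}$, for each $i\ge1$.
- For every $l\ge0$, divide $[l,l+1)$ into $M_l$ equal cells and give each site mass $e^{-l}/M_l$.
- For each $n$ and $l_n\le l\le\tau_n+1$, give the site of each cell of the $n$th grid in $[l,l+1)$ the mass $(e^{-l}+\gamma_ne^{(l-\tau_n)/8})/M_{n,l}$.

The total contribution of $n$ in the last item tends to zero. We thin the subsequence so that these contributions are summable, and normalize to obtain a probability measure $\pi$. Put $\chi(2^{-i})=(-1)^i$, and $\chi(t)=1$ for $t\ge1$. The second item has larger total mass than the first, so $\int\chi\,d\pi>0$.

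Let $\theta=1$ if $\mathcal P$ is even and $\theta=-1$ if it is odd. Fix a unit vector $\mathbf e$ and draw $t$ from $\pi$. With probability $2/3$, put $X=at\mathbf e$ and let the Bayes label be $\chi(t)$. Otherwise put $X=-at\mathbf e$ and let the Bayes label be $\theta\chi(t)$. In either case, $Y$ equals the Bayes label with probability $3/4$. This defines $D$. Since $\mathbf EY>0$, a small positive constant function $g$ satisfies
$$Q(g)<\phi(0).\tag{13}$$

*Bounds at the sites.* Define
$$u_n(t)=\tfrac12\big(\hat f_n(at\mathbf e)+\theta\hat f_n(-at\mathbf e)\big).$$
Call an atom $t$ *well observed* if each of the four pairs $(\pm at\mathbf e,\pm1)$ occurs at least $n\pi(t)/24$ times in the sample. Each pair has probability at least $\pi(t)/12$. By Chebyshev's inequality, $t$ fails to be well observed with probability at most $C/(n\pi(t))$. In the $n$th grid, the expected total length of the cells whose sites are not well observed is therefore at most
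$$\frac Cn\sum_{l<l_n}e^lM_l+C\gamma_n\sum_{l\le\tau_n+1}e^{(l-\tau_n)/8}\longrightarrow0.$$
Let $\mathcal E_n$ be the event that this length is at most $1/8$. Then $\mathbf P(\mathcal E_n)\to1$.

By (3) and $\Phi(v)\ge|\phi'(0)||v|$,
$$\sum_{t\text{ well observed}}\pi(t)|u_n(t)|\le C.$$
A cell with site $t$ has length at most $Ct\pi(t)$. For a large constant $B$, the cells with well observed sites satisfying $|u_n(t)|>Bt$ thus have total length at most $1/8$. Call a cell *good* if $|u_n(t)|\le Bt$ at its site, and *bad* otherwise. On $\mathcal E_n$, the bad cells have total length at most $1/4$.

*Bounds on the coefficients.* Work on $\mathcal E_n$. Put $\delta_0=0$, and let $\delta_i$ be the least $\delta\ge\delta_{i-1}$ for which $s_{n,i}+\delta$ is the left endpoint of a good cell. The intervals $[s_{n,i}+\delta_{i-1},s_{n,i}+\delta_i)$ crossed in these searches are disjoint, and their lengths add up to the current shift.

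Apart from the cell in which it starts, each search crosses only bad cells. At most $\nu_{n,l}$ searches start in $[l,l+1)$. By (12), the total length crossed never exceeds $1/4+1/2$. This also applies to an unfinished search. Since the grid covers $[0,\tau_n+1]$, every search ends inside it, and $\delta_{q_n}\le3/4$.

Write $v_n(t)=tu_n(t)=\sum_{k\ge1}d_kt^k$. At the selected sites $x_i$ we have $|v_n(x_i)|\le Bx_i^2$. If $k\notin\Lambda_n$, then either $d_k=0$ by parity, or $k-1$ was rejected in (2). In the latter case, use (3), (5) and
$$r_{\Lambda_n}(k)\le e^2r_{S_n}(k-1)=e^2r_{S_n}(k-2)$$
to obtain
$$|d_k|\le a^{k-1}\sqrt{\frac{2\phi(0)b_{k-1}}{\lambda_n}}\le\sqrt{2\phi(0)}\,\big(2C_1r_{\Lambda_n}(k)\big)^{1-k}\le C\big(C_1r_{\Lambda_n}(k)\big)^{-k}.$$
The last step uses (6). Lemma 5.1(ii), applied to a fixed multiple of $v_n$, now gives
$$|d_m|\le(C/r_{\Lambda_n}(m))^m\quad\text{for all }m\ge1\text{ on }\mathcal E_n.\tag{14}$$

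*The contradiction.* Suppose that (c) holds. Along a further subsequence, almost surely $L(\hat f_n)\to L^*$ and $\mathcal E_n$ occurs eventually. Fix such an outcome for which the empirical frequencies of all atoms of $D$ also converge to their probabilities. By (7), (14) and Montel's theorem, we may assume that $v_n$ converges locally uniformly to an entire function $v$.

A misclassified input atom contributes half its mass to $L(\hat f_n)-L^*$, so each is eventually classified correctly. Thus, for every atom $t$ of $\pi$ and all large $n$,
$$2\chi(t)v_n(t)=t\big(|\hat f_n(at\mathbf e)|+|\hat f_n(-at\mathbf e)|\big).\tag{15}$$
In particular, $(-1)^iv(2^{-i})\ge0$ for every $i$. The zeros of $v$ accumulate at the origin, so $v\equiv0$.

By (15), $\hat f_n$ tends to zero at every atom of $X$. Fatou's lemma gives $\liminf Q_n(\hat f_n)\ge\phi(0)$. However, the constant function in (13) gives
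$$Q_n(\hat f_n)\le Q_n(g)+\frac{\lambda_n}2\|g\|^2\longrightarrow Q(g)<\phi(0).$$
This contradiction completes the proof of Theorem 2.1. □

## 6. Conclusion

We have determined, for every kernel and regularization sequence in Zhang's theorem, whether classification consistency extends from bounded inputs to all distributions. The answer is given by the count $N(\lambda_n,\varepsilon)$, and it is the same for all dimensions and all nonnegative calibrated convex losses. When the criterion holds, the classification error converges almost surely, and the truncated predictors approach the optimal convex risk in the sense of Lemma 2.1.

The criterion is strictly weaker than the requirement that $H$ have zero approximation error for every distribution. It also shows that, with unbounded inputs, a regularization parameter can tend to zero too slowly for consistency. We have not treated convergence rates, or sequences for which $n\lambda_n$ does not tend to infinity.

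## REFERENCES

[1] BARTLETT, P. L., JORDAN, M. I. and MCAULIFFE, J. D. (2006). Convexity, classification, and risk bounds. *J. Amer. Statist. Assoc.* **101** 138–156.

[2] BARTLETT, P. L. and TRASKIN, M. (2007). AdaBoost is consistent. *J. Mach. Learn. Res.* **8** 2347–2368.

[3] BORWEIN, P. and ERDÉLYI, T. (1995). *Polynomials and Polynomial Inequalities*. Springer, New York.

[4] BORWEIN, P. and ERDÉLYI, T. (1997). Generalizations of Müntz's theorem via a Remez-type inequality for Müntz spaces. *J. Amer. Math. Soc.* **10** 327–349.

[5] BUN, M. and STEINKE, T. (2014). Weighted polynomial approximations: Limits for learning and pseudorandomness. arXiv:1412.2457.

[6] CHRISTMANN, A. and STEINWART, I. (2010). Universal kernels on non-standard input spaces. In *Advances in Neural Information Processing Systems* **23** 406–414.

[7] CRIBEIRO-RAMALLO, J., KALINKE, F. and SZABÓ, Z. (2026). Unbounded characteristic and universal kernels. arXiv:2610.09731.

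[8] FUCHS, W. H. J. (1946). On the closure of $\{e^{-t}t^{a_\nu}\}$. *Proc. Cambridge Philos. Soc.* **42** 91–105.

[9] MACINTYRE, A. J. (1952). Asymptotic paths of integral functions with gap power series. *Proc. London Math. Soc. (3)* **2** 286–296.

[10] SCHÖLPPLE, M., LIU, F. and STEINWART, I. (2026). Self-regularized learning methods. arXiv:2603.17160.

[11] STEINWART, I. (2005). Consistency of support vector machines and other regularized kernel classifiers. *IEEE Trans. Inform. Theory* **51** 128–142.

[12] STEINWART, I. and CHRISTMANN, A. (2008). *Support Vector Machines*. Springer, New York.

[13] STEINWART, I., HUSH, D. and SCOVEL, C. (2006). Function classes that approximate the Bayes risk. In *Proc. 19th Annual Conference on Learning Theory*. Springer, Berlin.

[14] STEINWART, I., HUSH, D. and SCOVEL, C. (2007). An oracle inequality for clipped regularized risk minimizers. In *Advances in Neural Information Processing Systems* **19**.

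[15] ZHANG, T. (2004). Statistical behavior and consistency of classification methods based on convex risk minimization. *Ann. Statist.* **32** 56–85.
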